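# A Short Proof of Strong Consistency for Maximin Boundary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Song (1994) estimate the jump surface of a piecewise smooth regression function, observed on a grid, by a maximin rule based on rotated kernels. They assume a two-sided cube condition on the surface, errors with more than four moments, and suitable bandwidths $b$. Their theorem states that the estimate almost surely lies, for large samples, in an $O(b)$-neighborhood of the true surface. We give a short, self-contained proof that uses no truncated variables, no external concentration inequality, and no continuity of the kernel. The enclosure bounds the directed Hausdorff distance. We show that the two-sided distance need not tend to zero under the original assumptions, and that it is $O(b)$ if every candidate boundary separates two balls of a fixed radius.

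*AMS subject classifications:* 62G08, 62G20.

*Key words and phrases:* change curve, edge, Hausdorff distance, kernel estimator, strong consistency, uniform convergence.

## 1. Introduction

Locating an edge in a noisy image is a multidimensional change-point problem; see Korostelev and Tsybakov (1993) for its minimax theory. Müller and Song (1994), cited below as MS, estimate the jump at each point by comparing two kernel averages on opposite sides of it. They then select the candidate boundary whose smallest estimated jump is largest. Rotated kernel differences in the plane were studied further by Qiu (1997), Garlipp and Müller (2007), and Bengs, Eulert, and Holzmann (2019). Henneuse (2024) analyzes a histogram method in any dimension under Gaussian noise. These papers concern other estimators or other assumptions, and we know of no second proof of the main result of MS, their Theorem 4.1.

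The difficulty in that theorem is to bound the smoothed noise simultaneously for all locations and rotations, given only finitely many moments. MS discretize the parameters, truncate the errors at index-dependent levels, and obtain three terms. They treat one by a Hölder condition on the kernel and a law of large numbers. For the other two they refer to arguments of Müller and Stadtmüller (1987).

Two observations shorten this. The first is that one can hold the kernel fixed and move the image. The image is constant on pixels, so a small motion changes it only on a set of small volume, and the regularity of the kernel becomes irrelevant. The second is that, for independent centered variables $u_i$, the product $\prod(1+u_i+u_i^2)$ is positive, has an explicit mean, and dominates $\exp\sum u_i$ whenever all $|u_i|\le1$. This replaces truncation, recentering, and the exponential inequality. The complete proof is Section 5. Its only probabilistic tool is that a nonnegative random series with finite expectation converges almost surely.

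The product is a variant of the device used by Catoni (2012) for mean estimation, and separating off the largest summand is classical (Fuk and Nagaev, 1971). It is also well known that an estimator of the type of Gasser and Müller (1979) is a smoothed step function. From MS we retain the division into bias and noise, the use of a finite net, and the final comparison of criterion values.

One point in the original statement needs correction. MS deduce a rate for the Hausdorff distance directly from the enclosure of the estimate in a neighborhood of the true boundary. This deduction gives the directed distance, for which we prove the rate in full. For the two-sided distance the assertion is false without a restriction on the candidates. We give a counterexample and a sufficient restriction.

Sections 2 and 3 describe the model and the estimator, and Section 4 states the results. Section 5 proves the main theorem. Section 6, which is not needed for that proof, treats the two-sided distance.

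## 2. The Boundary Model

We keep the numbering of the assumptions in MS.

**(A1)** The data are $y_{i,n}=g(x_{i,n})+\varepsilon_{i,n}$, $1\le i\le n$.

**(A2)** The cube $[0,1]^d$ is divided into $n=n_1\cdots n_d$ congruent rectangular pixels $A_{i,n}$, with $n_l\ge cn^{1/d}$ pixels along the $l$th axis for a fixed $c>0$. The point $x_{i,n}$ is the center of $A_{i,n}$.

**(A3)** The cube is the disjoint union of a closed set $\Gamma_0$ and arcwise connected sets $C_1,C_2$, with $\Gamma_0=\partial C_j\setminus\partial[0,1]^d$ for $j=1,2$.

**(A4)** For some $0<\delta<1$, the cube $Q=[\delta,2+\delta]\times[-1,1]^{d-1}$ has the following property. For all sufficiently small $\alpha>0$ and every $y\in\Gamma_0$, there is an orthogonal matrix $R=R(y,\alpha)$ with
$$y+\alpha RQ\subset C_1,\qquad y-\alpha RQ\subset C_2 .$$

**(A5)** $g=h+\Delta_nf1_{C_2}$, where $h,f\in\mathscr C^k([0,1]^d)$ for some $k\ge1$, $\inf_{\Gamma_0}|f|=1$, and $\Delta_n>0$ is nonincreasing.

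**(A6)** The errors have a common law and are independent for each $n$. They have mean $0$, variance $\sigma^2$, and a finite absolute moment of some order $s>4$.

The identity for $\Gamma_0$ in (A3) is the standing assumption in Section 1 of MS. In (A4), the motion printed there as $R(y+z)$ is read as $y+Rz$, as their (2.1) requires.

Put $g_1=h$ and $g_2=h+\Delta_nf$, so that $g=g_j$ on $C_j$. Both functions are defined on the whole cube, and their derivatives up to order $k$ are bounded uniformly in $n$.

## 3. The Maximin Estimator

Let $K:\mathbb R^d\to\mathbb R$ be a measurable function with the following properties.

**(K1)** $K$ vanishes outside $Q$.

**(K2)** $\int K(v)p(v)\,dv=p(0)$ for every polynomial $p$ of degree less than $k$.

**(K3)** $\kappa=\sup|K|<\infty$.

The product kernels of MS have these properties (the summation sign in their (3.7) stands for a product). Their condition (K4), an integrated Hölder condition, is not needed.

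For bandwidths $b=b(n)$, write $\sigma_n=\{\log n/(nb^d)\}^{1/2}$. In this notation the remaining conditions of MS are:

**(K5)** $b\to0$ and $\sigma_n\to0$.

**(K6)** $\sigma_n=O(n^{-2/r}\log n)$ for some $r$ with $4<r<s$.

**(K7)** $b^k+n^{-1/d}+\sigma_n=o(\Delta_n)$.

For $x\in[0,1]^d$ and an orthogonal matrix $R$, the directional estimator is
$$\hat g(x,R)=b^{-d}\sum_iy_{i,n}\int_{A_{i,n}}K\!\left(\frac{R^{-1}(u-x)}b\right)du. \tag{3.1}$$
Its window is $x+bRQ$. The estimated jump at $x$ is
$$\hat\Delta(x)=\sup_R|\hat g(x,R)-\hat g(x,\bar R)|,$$
where the orthogonal matrix $\bar R$ gives the opposite window: $\bar RQ=-RQ$. MS index the pairs $R,\bar R$ by angles. We allow any family of such pairs, provided that, as in their proof, the matrices $R$ of (A4) are included.

Let $\Xi$ be a class of candidate boundaries, possibly depending on $n$, which contains $\Gamma_0$ and whose members lie in $[3d^{1/2}b,\,1-3d^{1/2}b]^d$. The maximin estimator $\hat\Gamma$ maximizes $\inf_{x\in\Gamma}\hat\Delta(x)$ over $\Gamma\in\Xi$. We use only that
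$$\hat\Gamma\in\Xi,\qquad \inf_{x\in\hat\Gamma}\hat\Delta(x)\ge\inf_{y\in\Gamma_0}\hat\Delta(y). \tag{3.2}$$
Thus neither existence nor uniqueness of an exact maximizer is required.

## 4. Strong Consistency of the Estimated Boundary

Write $U_\rho(A)=\{x:\operatorname{dist}(x,A)\le\rho\}$. The directed and two-sided Hausdorff distances are
$$\vec d(A,B)=\sup_{x\in A}\operatorname{dist}(x,B),\qquad d_H(A,B)=\max\{\vec d(A,B),\vec d(B,A)\}.$$

**Theorem 4.1.** *Assume* (A1)–(A6), (K1)–(K3), *and* (K5)–(K7). *With probability one, for all sufficiently large $n$, every $\hat\Gamma$ satisfying* (3.2) *obeys*
$$\hat\Gamma\subset U_{3d^{1/2}b}(\Gamma_0). \tag{4.1}$$
*In particular, $\vec d(\hat\Gamma,\Gamma_0)=O(b)$ a.s.*

MS state (4.1) with the radius $6d^{1/2}b$ and also assume (K4). The proof concludes Section 5.

**Corollary 4.1.** *Assume* (A1)–(A6) *and* (K1)–(K3), *with $\Delta_n$ constant. If $4<r<s$ and $b=(n^{-1+4/r}/\log n)^{1/d}$, then*
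$$\vec d(\hat\Gamma,\Gamma_0)=O\{(n^{-1+4/r}/\log n)^{1/d}\}\quad a.s.$$

Indeed, this bandwidth gives $\sigma_n=n^{-2/r}\log n$, so (K5)–(K7) hold.

The inclusion (4.1) does not prevent $\hat\Gamma$ from collapsing onto a small part of $\Gamma_0$, and Example 6.1 shows that this can happen. The following condition excludes it.

**(S)** There is $\rho>0$, independent of $n$, such that each $\Gamma\in\Xi$ separates two balls of radius $\rho$ in $[0,1]^d\setminus\Gamma$. That is, every path in the cube from one ball to the other meets $\Gamma$.

**Proposition 4.1.** *Under* (S) *and the assumptions of Theorem 4.1, $d_H(\hat\Gamma,\Gamma_0)=O(b)$ a.s.*

## 5. Uniform Convergence of the Directional Estimators

Let $\mathcal T_n$ be the set of maps $Tv=x+bRv$ with $x\in[0,1]^d$, $R$ orthogonal, and $TQ\subset[0,1]^d$. Let $G$ and $e$ be the step functions that equal $g(x_{i,n})$ and $\varepsilon_{i,n}$, respectively, on $A_{i,n}$. Substituting $u=Tv$ in (3.1) gives
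$$\hat g(x,R)=\int_QK(v)G(Tv)\,dv+\int_QK(v)e(Tv)\,dv=:B(T)+Z(T). \tag{5.1}$$
Below, $n$ is large enough that $b\le1$. Constants $C$, and those implied by $O(\cdot)$, do not depend on $n$ or $T$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, almost surely*
$$\hat g(x,R)-g_j(x)=o(\Delta_n),$$
*uniformly over $j=1,2$ and all $T\in\mathcal T_n$ with $TQ\subset C_j$.*

By (5.1), (K5), and (K7), it suffices to prove the next two lemmas.

**Lemma 5.1.** *If $T\in\mathcal T_n$ and $TQ\subset C_j$, then*
$$B(T)-g_j(x)=O\{b^k+n^{-1/d}+\Delta_n(nb^d)^{-1/d}\}.$$

*Proof.* Let $[u]$ be the center of the pixel containing $u$. Then $G(u)=g([u])$ and $\|[u]-u\|\le Cn^{-1/d}$.

If $v\in Q$ is farther than $Cn^{-1/d}/b$ from $\partial Q$, then $[Tv]\in TQ\subset C_j$, so $G(Tv)=g_j([Tv])$. The remaining $v\in Q$ have volume $O\{(nb^d)^{-1/d}\}$, and $|g-g_j|\le\Delta_n\sup|f|$ everywhere. Replacing $G(Tv)$ by $g_j([Tv])$ therefore changes $B(T)$ by $O\{\Delta_n(nb^d)^{-1/d}\}$.

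By Taylor's formula at $x$,
$$g_j([Tv])=g_j(x+bRv)+O(n^{-1/d})=p(v)+O(b^k+n^{-1/d}),$$
where $p$ is a polynomial of degree less than $k$ with $p(0)=g_j(x)$. Now apply (K2) and (K3). ∎

**Lemma 5.2.** $\sup_{T\in\mathcal T_n}|Z(T)|=O(\sigma_n)$ *a.s.*

*Proof.* Let $M_n=\max_i|\varepsilon_{i,n}|$. By (A6) and (K6),
$$E\sum_n(\sigma_nM_n)^s\le C\sum_nn^{1-2s/r}(\log n)^s<\infty,$$
so $\sigma_nM_n\to0$ a.s.

*Moving the image.* A map $T$ is determined by the entries of $x$ and $bR$, which form a point of $[-1,1]^{d+d^2}$. Divide this set into boxes of side $n^{-2}$, and choose one member of $\mathcal T_n$ from each box that contains one. The chosen maps form a set $\mathcal N_n$ of at most $(2n^2)^{d+d^2}$ elements. For each $T\in\mathcal T_n$ there is $T'\in\mathcal N_n$ with $\|Tv-T'v\|\le Cn^{-2}$ on $Q$.

We have $e(Tv)=e(T'v)$ unless $Tv$ is within $Cn^{-2}$ of one of the at most $dn$ hyperplanes that separate pixels. Each hyperplane accounts for a slab of values $v$ of width $O(n^{-2}/b)$. The exceptional $v\in Q$ thus have volume $O\{1/(nb)\}=O(\sigma_n^2)$, and
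$$|Z(T)-Z(T')|\le CM_n\sigma_n^2=o(\sigma_n)\quad\text{a.s.} \tag{5.2}$$

*The product bound.* Write $Z(T)=\sum_iw_i\varepsilon_{i,n}$, where $w_i=\int_{T^{-1}A_{i,n}}K$. Then $|w_i|\le\kappa/(nb^d)$ and $\sum|w_i|\le2^d\kappa$. Hence the independent centered variables $u_i=u_i(T)=nb^d\sigma_nw_i\varepsilon_{i,n}$ satisfy
$$|u_i|\le\kappa\sigma_nM_n,\qquad \sum_iEu_i^2\le2^d\kappa^2\sigma^2\log n .$$
Consider
$$S_n=\sum_{T\in\mathcal N_n}\Big\{\prod_i(1+u_i+u_i^2)+\prod_i(1-u_i+u_i^2)\Big\}.$$
Each product is positive and has mean $\prod(1+Eu_i^2)\le\exp\sum Eu_i^2$. So $ES_n\le n^a$ for a constant $a$. It follows that $\sum_n n^{-a-2}S_n$ has finite expectation, and therefore a.s. $S_n\le n^{a+2}$ for large $n$.

Almost surely, for large $n$, we also have $|u_i|\le1$ for all $i$ and $T$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$,
$$\exp\{nb^d\sigma_n|Z(T)|\}=\exp\Big|\sum_iu_i\Big|\le S_n\le n^{a+2},\qquad T\in\mathcal N_n .$$
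Taking logarithms gives $|Z(T)|\le(a+2)\sigma_n$ on $\mathcal N_n$. Together with (5.2), this proves the lemma. ∎

*Proof of Theorem 4.1.* Almost surely, for large $n$, the error in Theorem 5.1 is at most $\Delta_n/5$.

For $y\in\Gamma_0$, condition (A4) with $\alpha=b$ provides opposite windows in $C_1$ and $C_2$. Hence
$$\hat\Delta(y)\ge|g_1(y)-g_2(y)|-2\Delta_n/5\ge3\Delta_n/5 .$$

Now let $x$ be a point of a candidate with $\operatorname{dist}(x,\Gamma_0)>3d^{1/2}b$. The open ball of radius $3d^{1/2}b$ about $x$ lies in the open unit cube and misses $\Gamma_0$. By (A3), it lies in a single $C_j$. It contains all windows at $x$, because $\|v\|^2<d+8\le9d$ on $Q$. Hence $\hat\Delta(x)\le2\Delta_n/5$.

By (3.2), no such $x$ belongs to $\hat\Gamma$. ∎

## 6. The Two-Sided Hausdorff Distance

We first show that the assumptions of MS do not imply $d_H(\hat\Gamma,\Gamma_0)\to0$.

**Example 6.1.** Let $d=2$, let $\Gamma_0$ be the circle of radius $1/4$ about $(1/2,1/2)$, and let $C_2$ be its interior. Take $h=0$, $\Delta_n=1$, and a smooth $f$ with $1\le f\le2$, equal to $1$ near a point $y_1\in\Gamma_0$ and to $2$ near a point $y_2\in\Gamma_0$.

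Take $k=1$ and $K(v)=\frac14(v_1-\delta)(v_2+1)1_Q(v)$, a nonnegative product kernel admissible in MS. Use all rotations and the bandwidth of Corollary 4.1. Let $\Xi$ be any class as in Section 3 that contains all circles in $[1/8,7/8]^2$.

Suppose first that there is no noise. Each $\hat g$ is then a weighted average of pixel values. So $\hat\Delta\le2$ everywhere and, for large $n$, $\hat\Delta\le1$ on a fixed disk $D$ about $y_1$.

Let the first column of $R$ be the outward normal at $y_2$, and let $\|x-y_2\|\le\delta b/2$. The windows $x\pm bRQ$ lie on opposite sides of $\Gamma_0$, at distance at least $\delta b/2-O(b^2)$ from it. For large $n$ this exceeds the pixel diameter, so $\hat\Delta(x)=2$. The circle of radius $\delta b/2$ about $y_2$ therefore attains the maximal criterion value $2$. Every maximizer must then avoid $D$, and $d_H(\hat\Gamma,\Gamma_0)$ is at least the radius of $D$.

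Noise satisfying (A6) changes $\hat\Delta$ uniformly by $o(1)$ a.s., by Lemma 5.2. In that case too, for large $n$, every candidate whose criterion value is within $1/2$ of the supremum avoids $D$.

The positive result uses a chain of overlapping cubes, in the manner of the Harnack chains of potential theory (see Jerison and Kenig, 1982).

*Proof of Proposition 4.1.* By Theorem 4.1, it suffices to prove a deterministic statement: for small $\beta>0$, if $\Gamma$ has the separation property in (S) and $\Gamma\subset U_\beta(\Gamma_0)$, then $\Gamma_0\subset U_{C\beta}(\Gamma)$.

Call $\operatorname{dist}(x,\Gamma_0)$ the depth of $x$. Put $\theta=\delta^{1/3}$, $m=\theta^2-\theta^3$, and $\alpha_l=\alpha_0\theta^l$, where $\alpha_0\le\rho/3$ is so small that (A4) holds for all $\alpha\le\alpha_0$.

Let $F$ be the set of points of $[0,1]^d$ of depth at least $m\alpha_0$. Every ball of radius $\rho$ in the cube meets $F$. Indeed, either its center is in $F$, or its center is within $\alpha_0$ of some $y\in\Gamma_0$. In the second case the ball contains the midpoint of $y+\alpha_0R(y,\alpha_0)Q$, which has depth at least $\alpha_0$.

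Cover $F\cap C_j$ by finitely many closed balls of radius $m\alpha_0/2$ centered in it. Intersect them with $[0,1]^d$ and join their centers by arcs in $C_j$. This gives a compact, path-connected set $F_j\supset F\cap C_j$ disjoint from $\Gamma_0$. Let $\beta$ be smaller than both $m\alpha_0$ and the least depth on $F_1\cup F_2$. Then $\Gamma$ misses $F_1\cup F_2$, and by (S) it meets every path in the cube from $F_1$ to $F_2$.

Fix $y\in\Gamma_0$. Let $R_l=R(y,\alpha_l)$, with first column $a_l$, and let $P_l=y+\alpha_lR_lQ\subset C_1$. For a given $l$, choose $\tau=\pm1$ with $\tau a_l\cdot a_{l+1}\ge0$, and set
$$u=\frac{\tau a_l+a_{l+1}}{1+\tau a_l\cdot a_{l+1}},\qquad z_l=y+\theta^2\alpha_lu .$$
Then $u\cdot\tau a_l=u\cdot a_{l+1}=1$ and $\|u\|^2\le2$. So in each of the frames $\tau R_l$ and $R_{l+1}$, the first coordinate of $u$ is $1$ and the others lie in $[-1,1]$. Since $\delta=\theta^3$ and $m\le\theta-\theta^2$, the ball of radius $m\alpha_l$ about $z_l$ lies in both $y+\tau\alpha_lR_lQ$ and $P_{l+1}$. As $C_1\cap C_2=\varnothing$, this forces $\tau=1$, so the ball lies in $P_l\cap P_{l+1}$.

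By convexity of $P_{l+1}$, the segment $[z_l,z_{l+1}]$ has depth at least $m\alpha_{l+1}$ throughout. The same holds for the reflected points $z_l'=2y-z_l$, whose cubes lie in $C_2$. Also $z_0\in F_1$ and $z_0'\in F_2$.

Let $L$ be the largest index with $m\alpha_L>\beta$. The polygonal path through $z_0,\dots,z_L,z_L',\dots,z_0'$ must meet $\Gamma$. Since points of $\Gamma$ have depth at most $\beta$, it can do so only on $[z_L,z_L']$. Therefore
$$\operatorname{dist}(y,\Gamma)\le\|z_L-y\|\le\sqrt2\,\alpha_{L+1}\le\sqrt2\,\beta/m. \qquad∎$$
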